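\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ged}{\mathrm{ged}}
\newcommand{\lged}{\widetilde{\mathrm{ged}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bounding graph edit distance by weighted neighborhood and subtree patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph kernels of Weisfeiler-Lehman (WL) type compare graphs through histograms of local patterns, and Nguyen, Nguyen and Mamitsuka proposed to give each pattern its own weight. We ask which weights guarantee that graphs with similar histograms are similar as graphs. We give a pattern of radius $h$ the weight $(1+\text{degree of its root})/h^2$. Let the patterns be the isomorphism types of rooted balls; on forests these are the WL subtree patterns. We prove that the unit-cost edit distance of any two graphs with at most $n$ nodes is at most $O(\log^4 n)$ times their weighted histogram distance, summed over all radii. Moreover, every graph is determined, up to an $\varepsilon$ fraction of its nodes and edges, by its multiset of balls of radius $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log n)$. This radius is optimal up to the factor $\log^3(1/\varepsilon)$. For graphs that exclude a fixed minor, a radius polynomial in $1/\varepsilon$ suffices, whatever their sizes and degrees. For WL subtree patterns on general graphs, the first two upper bounds hold for the edit distance per copy between suitable lifts of the graphs. The bounds are necessarily one-sided: every nonnegative weighting has distortion $\Omega(n/\log n)$ on labeled forests of maximum degree three.
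\end{abstract}

\section{Introduction}

Molecules, proteins and networks are commonly stored as labeled graphs, and learning from them requires a notion of similarity. A direct one is the graph edit distance, the number of insertions and deletions that turn one graph into the other. It is NP-hard to compute even on trees \cite{GRW}. Graph kernels instead compare histograms of local patterns. The Weisfeiler-Lehman (WL) subtree kernel \cite{SB}, its optimal assignment version \cite{KGW} and the Wasserstein WL (WWL) kernel \cite{Togninalli} are all of this kind.

Nguyen, Nguyen and Mamitsuka \cite{NNM} wrote the WWL distance as a sum of one term per pattern, attached a weight to each term, and learned the weights from data. Their guarantee concerns the generalization gap of the learning algorithm. It does not say what a small weighted distance implies about the two graphs. A histogram forgets how its patterns fit together, so it is not clear that any weighting controls the graph as a whole. For bounded-degree graphs that can be cut into bounded pieces by removing few edges, Newman and Sohler \cite{NS} showed that local statistics do control the edit distance. We know of no corresponding theorem for arbitrary graphs.

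This paper proves such a theorem and identifies the weights that it needs. We consider WL subtree patterns and also \emph{neighborhood patterns}, the isomorphism types of rooted balls. The two coincide on forests. A pattern of radius $h$ gets the weight $(1+\text{degree of its root})/h^2$. Our results are as follows.

\begin{enumerate}
\item With neighborhood patterns of all radii, the edit distance of any two graphs with at most $n$ nodes is at most $O(\log^4n)$ times the weighted distance. Equal histograms at radius $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log n)$ force the graphs to agree up to an $\varepsilon$ fraction of their nodes and edges. Nothing is assumed about degrees, labels or structure (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item With WL subtree patterns, the same bounds hold for the edit distance per copy between suitable lifts of the two graphs. Some such allowance is needed, because WL cannot distinguish two lifts of one graph that have the same size.
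\item For graphs that exclude a fixed minor, neighborhood patterns of radius polynomial in $1/\varepsilon$ suffice, for all sizes and degrees (Theorem~\ref{thm:minor}).
\item The radius in the first result cannot be reduced below order $\varepsilon^{-1}\log n$ (Theorem~\ref{thm:radius}). No weighting gives a two-sided bound with distortion below order $n/\log n$, even on labeled forests of maximum degree three (Theorem~\ref{thm:reverse}).
\end{enumerate}

A natural plan for the upper bounds is to cut both graphs into small pieces and pair up equal pieces. It fails in general. Independent random cuts give different pieces when patterns are rare, and in a periodic region there is no canonical place to cut. We therefore never choose pieces in advance. We lay a neighborhood of one graph over an isomorphic neighborhood of the other and match whatever is still unmatched in both. Inside the neighborhood, this operation does not lengthen the boundary of the unmatched region, so the errors made at different radii add up and do not multiply.

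Section~\ref{sec:related} fixes notation and reviews earlier work. Section~\ref{sec:method} defines the weights and the matching procedure. Section~\ref{sec:theory} proves the upper bounds, and Section~\ref{sec:examples} gives the examples that limit them. Section~\ref{sec:conclusion} discusses what remains open. The proofs of two lemmas are in the appendix.

\section{Related work}
\label{sec:related}

Graphs are finite and simple. Nodes carry labels from an arbitrary alphabet, and isomorphisms preserve labels. We compare two graphs $G$ and $G'$, not both empty, and write $\Gamma$ for their disjoint union.

\subsection{Subtree patterns and neighborhood patterns}

\begin{defn}[Patterns]
The \emph{subtree pattern} of radius $0$ at a node $x$ is its label. The subtree pattern of radius $h+1$ consists of the subtree pattern of radius $h$ at $x$ and the multiset of those at its neighbors. The \emph{neighborhood pattern} of radius $h$ at $x$ is the isomorphism type of the ball $B_h(x)$, the subgraph induced by the nodes within distance $h$ of $x$, rooted at $x$.
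\end{defn}

Subtree patterns are the WL labels. Neighborhood patterns underlie kernels such as that of Costa and De Grave \cite{CD}. A subtree pattern carries the same information as the ball of the same radius in the universal cover \cite{KV}, so the two notions agree on forests.

A \emph{$k$-lift} of a graph replaces each node by $k$ copies with the same label, and each edge by a perfect matching between the copies of its ends. Every copy of $x$ has the same subtree patterns as $x$. A lift of a lift is again a lift.

\medskip
\noindent\textbf{Notations:} The \emph{mass} of a node is $\kappa(x)=1+\deg x$. The mass $\kappa(U)$ of a set is the sum over its nodes, and $N$ is the total mass of $\Gamma$. For either kind of pattern, $\Sigma^h$ is the set of patterns of radius $h$, and $n_G(v)$ is the number of nodes of $G$ with pattern $v$. For $h\ge1$, a pattern $v\in\Sigma^h$ determines the mass $\kappa(v)$ of its root. We put
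\[
\Delta_h=\sum_{v\in\Sigma^h}\kappa(v)\,|n_G(v)-n_{G'}(v)| .
\]
A pattern determines the patterns of smaller radius at its root, so $\Delta_1\le\Delta_2\le\dots\le N$. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Weighted WL distances}

For nonnegative weights $w$, let
\begin{equation}
\label{eq:Dw}
D_w(G,G')=\sum_h\sum_{v\in\Sigma^h}w_v\,|n_G(v)-n_{G'}(v)| .
\end{equation}
This is an $\ell_1$ distance, so $e^{-\gamma D_w}$ is a positive semi-definite kernel for every $\gamma>0$. The function $d_W$ of \cite{NNM} is a constant minus a weighted intersection of normalized histograms. For graphs with $n$ nodes and $H$ iterations, subtracting the mean of $d_W(G,G)$ and $d_W(G',G')$ from $d_W(G,G')$ leaves $D_w(G,G')/(2Hn)$. Negishi, G\"artner and Welke \cite{NGW} fit distances of the form \eqref{eq:Dw} to the embeddings of trained neural networks.

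\subsection{Edit distance and local statistics}

\begin{defn}[Edit distance]
The \emph{edit distance} $\ged(G,G')$ is the least number of insertions and deletions of edges and isolated nodes that turn $G$ into a graph isomorphic to $G'$. The \emph{lifted edit distance} $\lged(G,G')$ is the infimum of $\ged(\tilde G,\tilde G')/k$ over all $k$ and all $k$-lifts $\tilde G$ of $G$ and $\tilde G'$ of $G'$.
\end{defn}

We have $\lged\le\ged\le N$. Our upper bounds remain true if relabeling a node is also allowed as an edit.

Assignments based on WL labels or neighborhood trees are used as heuristics for the edit distance \cite{KGBW,BPK}. For strings, Cormode and Muthukrishnan \cite{CM} approximate the edit distance with moves from both sides by counts of selected substrings.

The closest earlier theorem is that of Newman and Sohler \cite{NS}. Consider a class of bounded-degree graphs that is hyperfinite, meaning that removing an arbitrarily small fraction of the edges leaves components of bounded size. They show that two sufficiently large graphs of the class, with the same number of nodes and sufficiently close statistics of balls of a constant radius, are close in edit distance. The resulting property testers were extended to forests and outerplanar graphs of unbounded degree \cite{KY,BKN}. Exact recovery of a graph from its multiset of balls is known as shotgun assembly, and it has been studied mainly for random graphs \cite{MR}. In the dense setting, Dahan, Grohe, Neuen and Novotn\'y \cite{DGNN} proved that WL of \emph{dimension} $O(\varepsilon^{-1}\log n)$ separates graphs at edit distance $\varepsilon n^2$. Our parameter is the radius, and our error is measured against the actual number of nodes and edges.

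\section{From pattern weights to a matching of the graphs}
\label{sec:method}

\subsection{Inverse-square weights}

We use the weights $w_v=\kappa(v)/h^2$ for $v\in\Sigma^h$ and $1\le h\le H$. The resulting distance is
\[
D_H(G,G')=\sum_{h=1}^{H}\frac{\Delta_h}{h^2},
\]
and we also allow $H=\infty$. The weights of all radii from $h$ on add up to about $1/h$ per unit of mass. In the language of optimal transport, $D_\infty$ charges about $1/h$ for pairing two nodes whose patterns first differ at radius $h$. This is, up to a logarithm, the fraction of edges that one must cut to obtain pieces of radius $h$.

\subsection{Patches and open edges}

We build a matching between the nodes of $G$ and $G'$ step by step. Let $U$ be the current set of unmatched nodes of $\Gamma$; initially it contains all nodes. An edge is \emph{open} if exactly one of its ends lies in $U$, and $P$ is the number of open edges. An open edge is \emph{closed} when its remaining end becomes matched.

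\begin{defn}[Patch]
A \emph{patch} is an isomorphism $\phi$ from a subgraph $K$ of $G$ to a subgraph $K'$ of $G'$. To \emph{apply} it, we match $x$ with $\phi(x)$ for every node $x$ of $K$ such that both lie in $U$. The \emph{rim} of this application is the number of pairs consisting of a newly matched node and an incident edge outside $K\cup K'$.
\end{defn}

\begin{lem}
\label{lem:patch}
Applying a patch increases $P$ by at most its rim. If a sequence of patches has total rim $b$, closes $q$ edges and leaves the set $U$ unmatched, then
\[
\ged(G,G')\le\kappa(U)+b+q .
\]
\end{lem}

\begin{proof}
An edge outside $K\cup K'$ changes its status only if it is counted in the rim. Pair each edge $xy$ of $K$ with its image. Before the application, put $f(x)=\one_U(x)-\one_U(\phi(x))$. Afterwards, the indicators that $x$ and $\phi(x)$ are unmatched are the positive and negative parts $f_+(x)$ and $f_-(x)$. The number of open edges in the pair is then
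\[
|f_+(x)-f_+(y)|+|f_-(x)-f_-(y)|=|f(x)-f(y)| .
\]
By the triangle inequality, this is at most their number before the application.

Call an edge \emph{kept} if one application matches both of its ends and the edge belongs to that patch. The matched nodes and kept edges form isomorphic subgraphs of $G$ and $G'$. Delete the rest of $G$ and insert the rest of $G'$. An edge that is not kept has an unmatched end, or was closed, or was counted in a rim. This gives the bound.
\end{proof}

The first claim is a form of the familiar posimodularity of the cut function. Without it, the boundary could grow by a constant factor each time that the unmatched mass is halved.

\subsection{A stochastic matching algorithm}

For neighborhood patterns, we draw patches from a fractional cover of $\Gamma$ by small sets.

\begin{defn}[Cover]
Let $r\ge1$. An \emph{$r$-cover} assigns to each node $z$ of $\Gamma$ a measure $\omega_z$ on the nonempty node sets $S\subseteq B_r(z)$, with two properties:
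\begin{enumerate}
\item[(i)] $\sum_z\omega_z\{S:x\in S\}=1$ for every node $x$;
\item[(ii)] every rooted isomorphism $B_{2r}(z)\to B_{2r}(z')$ carries $\omega_z$ to $\omega_{z'}$.
\end{enumerate}
The cover is \emph{$(\eta,\beta)$-smooth} if
\[
\sum_z\ \sum_{(x,y)}\Big(\omega_z\{S:x\in S,\ y\notin S\}-\eta\,\omega_z\{S:x\in S\}\Big)_+\le\beta ,
\]
where $(x,y)$ runs over the ordered pairs of adjacent nodes.
\end{defn}

Fix an $r$-cover and an integer $h\ge r$. For each neighborhood pattern $\tau$ of radius $h+r$ in $\Gamma$, choose one ball $K_\tau$ of that type. Let $\omega_\tau$ be the measure at its root, and let $n_\tau=n_G(\tau)+n_{G'}(\tau)$.

\begin{alg}[One stage, of duration $T$]
\label{alg}
For every $\tau$, every set $S$ of nodes of $K_\tau$, and all nodes $z\in G$ and $z'\in G'$ with pattern $\tau$, run an independent Poisson clock of rate $\omega_\tau(S)/n_\tau$. Whenever this clock rings before time $T$:
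\begin{enumerate}
\item draw independent uniform rooted isomorphisms $\psi_z:K_\tau\to B_{h+r}(z)$ and $\psi_{z'}:K_\tau\to B_{h+r}(z')$;
\item apply the restriction of $\psi_{z'}\psi_z^{-1}$ to the subgraph induced by $\psi_z(S)$.
\end{enumerate}
\end{alg}

If $x\in B_r(z)$, then $B_h(x)\subseteq B_{h+r}(z)$. Hence the algorithm matches only nodes with the same pattern of radius $h$.

\section{Theoretical Guarantees: Bounds on the Edit Distance}
\label{sec:theory}

We first show that one stage matches a fixed fraction of the unmatched mass at small cost. We then run stages at decreasing radii.

\subsection{Basic setup and the effect of one stage}

Fix $0<\delta\le1$ and put $\Lambda=\ln(e/\delta)$. Call the current matching \emph{$h$-faithful} if matched nodes have equal patterns of radius $h$. In that case matched pairs cancel in the difference of the histograms, so the unmatched nodes have exactly the same difference at radius $h$ as the whole graphs.

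The next lemma is proved in Appendix~\ref{app:stage}.

\begin{lem}[One stage, neighborhood patterns]
\label{lem:stage}
Suppose that $\Gamma$ has an $(\eta,\beta)$-smooth $r$-cover and that $h\ge r$. Suppose that the current matching is $(h+2r)$-faithful, has $P$ open edges, and has unmatched mass $M\ge\max\{2\Delta_{h+2r},\delta N\}$. Then some sequence of patches extends it to an $h$-faithful matching with unmatched mass at most $\frac78M$. Its total rim $b$ and number $q$ of closed edges satisfy
\[
b\le C(\eta M+\beta/\delta),\qquad q\le C\Lambda^2(P+\eta M+\beta/\delta)+C\delta N .
\]
\end{lem}

Smooth covers come from weights that decay exponentially with distance, a standard device in low-diameter decompositions \cite{LS}.

\begin{lem}
\label{lem:cover}
Suppose that every ball of radius $H$ in $\Gamma$ has at most $\nu$ nodes, and put $L=\ln(3\nu H)$. For each $1\le r\le H$ there is a $(9L/r,\,N/H^3)$-smooth $r$-cover.
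\end{lem}

\begin{proof}
Let $d$ be the graph distance and $a=3L/r$, so that $\nu e^{-ar}\le H^{-3}\le a$. Put
\[
Z(x)=\sum_{z\in B_r(x)}e^{-a\,d(z,x)}\ge1,\qquad
f(z,x)=\frac{e^{-a\,d(z,x)}}{Z(x)}\,\one[d(z,x)\le r].
\]
Let $\omega_z$ be the law of $\{x:f(z,x)>\theta\}$ for uniform $\theta\in(0,1)$, with the empty set discarded. Property (i) holds because $\sum_zf(z,x)=1$. Property (ii) holds because $Z(x)$ is determined by $B_r(x)$.

For adjacent $x$ and $y$, the measure of the sets that contain $x$ but not $y$ is $(f(z,x)-f(z,y))_+$. We have $Z(y)\le e^aZ(x)+\nu e^{-ar}\le e^{2a}Z(x)$. So if $d(z,x)<r$, then $f(z,y)\ge e^{-3a}f(z,x)$, and this measure is at most $3a\,f(z,x)$. For each pair $(x,y)$, the nodes $z$ with $d(z,x)=r$ contribute at most $\nu e^{-ar}\le H^{-3}$ in total. There are at most $N$ pairs.
\end{proof}

Equal subtree patterns need not come from isomorphic balls, so for them we find the patches in lifts. When we pass to lifts, the matching and its kept edges are lifted as well. \emph{All masses and edge counts in a pair of $k$-lifts of the original graphs are divided by $k$.} The next lemma is proved in Appendix~\ref{app:wl}.

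\begin{lem}[One stage, subtree patterns]
\label{lem:wl}
Let $h,r\ge1$ and $L=\ln(3N)$. Suppose that the current matching between two $k$-lifts is $(h+2r)$-faithful, has $P$ open edges, and has unmatched mass $M\ge\max\{2\Delta_{h+2r},\delta N\}$. By passing to further lifts and applying patches, it can be extended to an $h$-faithful matching with unmatched mass at most $\frac78M$, where
\[
b\le 2LM/r,\qquad q\le C\Lambda^2(P+LM/r)+C\delta N .
\]
\end{lem}

\subsection{Bound for arbitrary graphs}

\begin{thm}
\label{thm:main}
Let $G$ and $G'$ be any two graphs and let $H\ge1$ be an integer. With $L$ as below, put
\[
\delta=\min\Big\{1,\ L\Big(\frac{D_H(G,G')}{N}+\frac1H\Big)\Big\}.
\]
\begin{enumerate}
\item[(a)] For neighborhood patterns, let $L=\ln(3\nu H)$, where $\nu$ is the largest number of nodes in a ball of radius $H$. Then $\ged(G,G')\le CN\delta\ln^3(e/\delta)$.
\item[(b)] For subtree patterns, let $L=\ln(3N)$. Then $\lged(G,G')\le CN\delta\ln^3(e/\delta)$.
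\end{enumerate}
\end{thm}

\begin{proof}
Both distances are at most $N$, so we may assume $\delta\le1/200$. Then $LD_H\le\delta N$ and $\delta\ge L/H\ge1/H$.

\emph{The radii.} Let $h_0=\lfloor L/\delta\rfloor$, so that $100L\le h_0\le H$. While $h_i\ge100L$, put $r_i=\lfloor h_i/50\rfloor$ and $h_{i+1}=h_i-2r_i$. Then
\[
r_i\ge h_i/100,\qquad 0.96\,h_i\le h_{i+1}\le0.98\,h_i .
\]
The sequence ends at an index $I=O(\Lambda)$ with $h_I<100L$, and $\sum_{i<I}L/h_i\le1$.

\emph{The stages.} Start with the empty matching. Before stage $i$, the matching is $h_i$-faithful; let $M_i$ be its unmatched mass. If $M_i<\max\{2\Delta_{h_i},\delta N\}$, do nothing. Otherwise take $h=h_{i+1}$ and $r=r_i$, and apply Lemmas~\ref{lem:stage} and~\ref{lem:cover} in case (a), or Lemma~\ref{lem:wl} in case (b). In case (a) we have $\beta/\delta\le N/H^2\le\delta N/H\le M_i/r_i$. So in both cases, with $y_i=LM_i/h_i$, stage $i$ has
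\begin{equation}
\label{eq:stage}
b_i\le Cy_i,\qquad q_i\le C\Lambda^2(P_i+y_i)+C\delta N,
\end{equation}
where $P_i$ is the number of open edges before it.

\emph{The unmatched mass.} Whether or not a stage is skipped, $M_{i+1}\le\frac78M_i+2\Delta_{h_i}+\delta N$. Therefore
\[
y_{i+1}\le0.92\,y_i+\frac{3L(\Delta_{h_i}+\delta N)}{h_i}.
\]
We have $L\Delta_{h_0}/h_0\le y_0\le2\delta N$. For $i\ge1$, monotonicity of $\Delta_h$ gives
\[
\frac{\Delta_{h_i}}{h_i}\le C\sum_{h_i\le h<h_{i-1}}\frac{\Delta_h}{h^2}.
\]
Summing the recursion, we obtain
\[
\sum_{i\le I}y_i\le C(\delta N+LD_H)\le C\delta N .
\]

\emph{The total cost.} By \eqref{eq:stage}, the total rim is at most $C\delta N$. By Lemma~\ref{lem:patch}, so is every $P_i$. Hence the $I$ stages close at most $C\Lambda^3\delta N$ edges. The final unmatched mass is $M_I\le100y_I\le C\delta N$. Lemma~\ref{lem:patch} now gives the result; in case (b) it is applied to the final pair of lifts.
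\end{proof}

\begin{cor}
\label{cor:main}
Let $G$ and $G'$ have at most $n$ nodes each, where $n\ge2$, and use neighborhood patterns.
\begin{enumerate}
\item[(a)] $\ged(G,G')\le C\log^4n\cdot D_\infty(G,G')$.
\item[(b)] If $0<\varepsilon\le\frac12$ and $\Delta_H=0$ for some $H\ge C\varepsilon^{-1}\log^3(1/\varepsilon)\log n$, then $\ged(G,G')\le\varepsilon N$.
\end{enumerate}
Both statements hold for subtree patterns with $\lged$ in place of $\ged$, and on forests with $\ged$ itself.
\end{cor}

\begin{proof}
For either kind of pattern, the partition of the nodes of $\Gamma$ by patterns does not change after radius $2n$. If $\Delta_{2n}=0$, then $D_\infty=0$, and letting $H\to\infty$ in Theorem~\ref{thm:main} shows that the distance is zero. Assume therefore that $\Delta_{2n}\ge1$.

For (a), take $H=4nN$. Then $D_H\ge\sum_{h=2n}^{4n}h^{-2}\ge1/(4n)=N/H$, so $\delta N\le2LD_\infty$. Both $L$ and $\ln(e/\delta)\le\ln(eH)$ are $O(\log n)$.

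For (b), we have $H<2n$ and $D_H=0$. So $\delta=O(\log n/H)$, and the bound of Theorem~\ref{thm:main} is at most $\varepsilon N$ when $C$ is large.
\end{proof}

The distance \eqref{eq:Dw} increases with the weights. So any learned weights that stay above a fixed multiple of $\kappa(v)/h^2$ inherit these guarantees.

\subsection{Bound for graphs that exclude a minor}

For forests, planar graphs and graphs of bounded treewidth, the dependence on the size of the graphs can be removed.

\begin{thm}
\label{thm:minor}
For every graph $F$ there are constants $c,C>0$ with the following property. If neither $G$ nor $G'$ has $F$ as a minor, then for neighborhood patterns and every $H\ge1$,
\[
\ged(G,G')\le2\Delta_H+CNH^{-c}.
\]
\end{thm}

\begin{proof}
We build a cover by a randomized form of the star contraction of Czygrinow, Ha\'n\'ckowiak and Wawrzyniak \cite{CHW}. Graphs without an $F$ minor have bounded average degree \cite{Mader}. Hence there is $\alpha\ge1$ such that every simple minor of $\Gamma$ can be oriented with outdegrees at most $\alpha$.

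Start with singleton clusters. In each round, every node draws a fresh uniform real number and a fresh fair coin. A cluster uses the smallest number among its nodes and the coin of that node. Each cluster with a neighbor points to a neighboring cluster with which it shares the most edges, breaking ties by the numbers. Each cluster that shows tails and points to a cluster showing heads is merged into that cluster.

Clusters are connected, so the graph of clusters is a minor of $\Gamma$. By the orientation above, the numbers of edges along the pointers add up to at least $1/\alpha$ times the number of edges between clusters. Each pointer causes a merge with probability $1/4$, and such pointers join distinct pairs of clusters. After $t$ rounds, the expected fraction of edges between clusters is therefore at most $\gamma=(1-1/(4\alpha))^t$.

After $i$ rounds, clusters have diameter at most $3^i-1$. The next cluster of a node $z$ is determined by the clusters within three steps of its own, and these lie within distance $4\cdot3^i$ of $z$. By induction, the final cluster of $z$ is determined by the ball of radius $r=2\cdot3^t$ around $z$ and the random draws in it. Put
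\[
\omega_z(S)=\Pr[S\text{ is the final cluster of }z]\,/\,|S| .
\]
This is an $r$-cover. The sum $\sum_z\omega_z\{S:x\in S,\ y\notin S\}$ is the probability that $x$ and $y$ are separated, so the cover is $(0,\gamma N)$-smooth.

We may assume that $H$ is large. Choose the largest $t$ with $r\le\sqrt H$, and put $\delta=\sqrt\gamma$. Then $\delta\le CH^{-c}$ and $\Lambda=O(\log H)$. Start with the empty matching, which is $H$-faithful. Apply Lemma~\ref{lem:stage} as long as the unmatched mass is at least $\max\{2\Delta_H,\delta N\}$. This takes $O(\log H)$ stages. Each lowers the faithful radius by $2r$, so for large $H$ the radius stays above $r$.

Each stage has rim $O(\gamma N/\delta)=O(\delta N)$. So there are always $O(\delta N\log H)$ open edges, and $O(\delta N\log^4H)$ edges are closed in total. Lemma~\ref{lem:patch} gives $\ged\le2\Delta_H+O(\delta N\log^4H)$, which is the claim with a smaller $c$.
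\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Graphs with equal histograms and large edit distance}

\begin{thm}
\label{thm:radius}
There is $c>0$ such that the following holds for every odd $t\ge1$ and infinitely many $n$. There are two unlabeled graphs with $n$ nodes and maximum degree six whose histograms of neighborhood patterns agree up to radius $ct\log n$, and whose edit distance is at least $N/(48t)$.
\end{thm}

\begin{proof}
For infinitely many $k$, Lubotzky, Phillips and Sarnak \cite{LPS} construct a $6$-regular graph $X$ with $k$ nodes, girth $g\ge\frac23\log_5k$, and smallest adjacency eigenvalue at least $-2\sqrt5$. Every cut of $X$ contains at most a fraction $\frac12+\frac{\sqrt5}{6}<\frac78$ of its $3k$ edges. So at least $3k/8$ edges must be deleted to make $X$ bipartite. The same holds for the graph $X_t$ in which each edge is replaced by a path of odd length $t$.

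Take $k\ge t$ large. Let $G$ consist of two copies of $X_t$, and let $G'$ be the bipartite double cover of $X_t$. Both are $2$-lifts of $X_t$, so their histograms agree at every radius $H$ with $2H+1<tg$. Each has $6kt$ edges and $n\le6kt$ nodes. Thus $N\le36kt$ and $g=\Omega(\log n)$.

In any edit sequence, the edges of $G$ that are never deleted form a subgraph of the bipartite graph $G'$. Hence $\ged(G,G')\ge3k/4\ge N/(48t)$.
\end{proof}

Taking $t$ of order $1/\varepsilon$ shows that, for neighborhood patterns and small $\varepsilon$, Corollary~\ref{cor:main}(b) needs radius $\Omega(\varepsilon^{-1}\log n)$. The example also constrains the weights. Suppose that weights $w_v=a_h\kappa(v)$, possibly depending on $n$, satisfy $\ged\le D_w$ on all graphs with $n$ nodes. Then $\sum_{h>H}a_h=\Omega(\log n/H)$ at $H=\lfloor ct\log n\rfloor$. This is the tail of the inverse-square weights multiplied by $\log n$.

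The rate $1/H$ cannot be improved for forests or for the lifted distance either. Let $a=2H+1$. Let $G$ consist of paths with $a$ and $3a$ nodes, and let $G'$ consist of two paths with $2a$ nodes. Then $\Delta_H=0$. The only $k$-lift of a forest is $k$ disjoint copies of it. Each of the $2k$ paths in the lift of $G$ must be touched by an edit, and an edit touches at most two. So $\lged(G,G')\ge1=\Omega(N/H)$.

\subsection{Trees on which every weighting has large distortion}

One might hope that learning a separate weight for each pattern would also give a bound in the other direction. It does not.

\begin{thm}
\label{thm:reverse}
Let $w$ be any nonnegative weights on subtree patterns, or equivalently on neighborhood patterns, of any radii. Suppose that $\ged\le D_w\le A\cdot\ged$ on all forests with at most $n$ nodes, maximum degree three and four labels. Then $A=\Omega(n/\log n)$.
\end{thm}

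\begin{proof}
Let $d\ge2$. Take a complete binary tree of depth $d$, and attach a path of length $d$ to each leaf. Call the far ends of these paths \emph{tips}. Two tips are \emph{siblings} if their paths start at sibling leaves. The tree has $(d+2)2^d-1$ nodes; choose the largest $d$ for which this is at most $n$.

Give the root the label $*$, half of the tips the label $\mathsf a$, the other tips the label $\mathsf b$, and all remaining nodes a fourth label. In $G$, sibling tips have equal labels. In $G'$, they have different labels. The $2^{d-1}$ paths that join sibling tips of $G$ are disjoint, and none of them occurs in $G'$. So $\ged(G,G')\ge2^{d-1}$.

A ball that contains two tips also contains the root. Indeed, let $u$ be their lowest common ancestor. The center of the ball reaches at least one of the two tips through $u$. That tip is at distance at least $d+1$ from $u$, whereas the root is at distance at most $d-1$.

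Thus a pattern without $*$ contains at most one tip. All tips are equivalent in the unlabeled rooted tree, so such a pattern has the same count in $G$ and $G'$. Deleting the root takes three edits and removes every pattern that contains $*$. Therefore
\[
2^{d-1}\le D_w(G,G')\le\sum_{v\text{ contains }*}w_v\big(n_G(v)+n_{G'}(v)\big)\le3A+3A .
\]
Since $2^d=\Theta(n/\log n)$, the theorem follows.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

We studied what a weighted pattern distance says about the graphs that it compares. With inverse-square weights, a small distance certifies a small edit distance. For neighborhood patterns this holds on all graphs. For WL subtree patterns it holds on forests, and on all graphs up to lifts. The converse cannot be obtained at the same time by any choice of weights, even on forests of maximum degree three.

Several questions remain. We do not know whether the factor $\ln^3(e/\delta)$ in Theorem~\ref{thm:main} can be removed. We have shown that a factor $\log n$ is needed for neighborhood patterns, but not that it is needed for the lifted distance. The best exponent $c$ in Theorem~\ref{thm:minor} is also open; the example of paths shows that it is at most one. Finally, this paper contains no experiments. Whether the inverse-square weights help in practice, as a lower constraint or as a starting point for the learning algorithm of \cite{NNM}, remains to be tested.

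\begin{thebibliography}{99}

\bibitem{BKN} J. Babu, A. Khoury, I. Newman. Every property of outerplanar graphs is testable. APPROX/RANDOM (2016).

\bibitem{BPK} F. Bause, C. Permann, N. M. Kriege. Approximating the graph edit distance with compact neighborhood representations. arXiv:2312.04123 (2023).

\bibitem{BFS} G. E. Blelloch, J. T. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA (2012).

\bibitem{CM} G. Cormode, S. Muthukrishnan. The string edit distance matching problem with moves. ACM Transactions on Algorithms 3(1) (2007).

\bibitem{CD} F. Costa, K. De Grave. Fast neighborhood subgraph pairwise distance kernel. ICML (2010).

\bibitem{CHW} A. Czygrinow, M. Ha\'n\'ckowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. DISC (2008).

\bibitem{DGNN} A. Dahan, M. Grohe, D. Neuen, T. Novotn\'y. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584 (2026).

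\bibitem{GRW} M. Grohe, G. Rattan, G. J. Woeginger. Graph similarity and approximate isomorphism. MFCS (2018).

\bibitem{KV} A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. LICS (2015).

\bibitem{KGBW} N. M. Kriege, P.-L. Giscard, F. Bause, R. C. Wilson. Computing optimal assignments in linear time for approximate graph matching. ICDM (2019).

\bibitem{KGW} N. M. Kriege, P.-L. Giscard, R. C. Wilson. On valid optimal assignment kernels and applications to graph classification. NIPS (2016).

\bibitem{KY} M. Kusumoto, Y. Yoshida. Testing forest-isomorphism in the adjacency list model. ICALP (2014).

\bibitem{Leighton} F. T. Leighton. Finite common coverings of graphs. Journal of Combinatorial Theory, Series B 33 (1982).

\bibitem{LS} N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13 (1993).

\bibitem{LPS} A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica 8 (1988).

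\bibitem{Mader} W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Mathematische Annalen 174 (1967).

\bibitem{MR} E. Mossel, N. Ross. Shotgun assembly of labeled graphs. IEEE Transactions on Network Science and Engineering 6 (2019).

\bibitem{NGW} M. Negishi, T. G\"artner, P. Welke. WILTing trees: interpreting the distance between MPNN embeddings. ICML (2025).

\bibitem{NS} I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. SIAM Journal on Computing 42 (2013).

\bibitem{NNM} D. H. Nguyen, C. H. Nguyen, H. Mamitsuka. Learning subtree pattern importance for Weisfeiler-Lehman based graph kernels. arXiv:2106.04739 (2021).

\bibitem{SB} N. Shervashidze, K. Borgwardt. Fast subtree kernels on graphs. NIPS (2009).

\bibitem{Togninalli} M. Togninalli, E. Ghisu, F. Llinares-L\'opez, B. Rieck, K. Borgwardt. Wasserstein Weisfeiler-Lehman graph kernels. NeurIPS (2019).

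\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Proof of Lemma \ref{lem:stage}}
\label{app:stage}

Run Algorithm~\ref{alg} for time $T=128N/M\le128/\delta$, and let $U_t$ be the unmatched set at time $t$. The resulting matching is $h$-faithful. We show that the three bounds hold together with positive probability.

\emph{Matching rates.} A \emph{position} is a pair $p=(\tau,a)$, where $a$ is a node of $K_\tau$ with $\omega(p):=\omega_\tau\{S:a\in S\}>0$. Such a node is within distance $r$ of the root. Its degree in $K_\tau$ therefore equals the degree in $\Gamma$ of each of its images, and we write $\kappa(p)$ for their common mass. For a node $x$ of $\Gamma$, put
\[
\pi_x(p)=\omega(p)\sum_{z\text{ with pattern }\tau}\Pr[\psi_z(a)=x].
\]
By property (ii), every $\psi_z$ carries $\omega_\tau$ to $\omega_z$. By property (i), $\pi_x$ is then a probability vector on the positions. It involves only the balls $B_{h+r}(z)$ with $z\in B_r(x)$, so it is determined by the pattern of radius $h+2r$ at $x$.

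Let $s(p)=\sum_x\pi_x(p)=\omega(p)n_\tau$. Then $\sum_p\kappa(p)s(p)=N$. Patches that map $x\in G$ to $x'\in G'$ arrive at rate
\[
R(x,x')=\sum_p\frac{\pi_x(p)\,\pi_{x'}(p)}{s(p)} .
\]
All row and column sums of $R$ are at most one.

\emph{The unmatched mass.} Let $u_t(p)$ and $u'_t(p)$ be the sums of $\pi_x(p)$ over the nodes of $U_t$ in $G$ and in $G'$. Since the initial matching is $(h+2r)$-faithful,
\[
\sum_p\kappa(p)\,|u_0(p)-u_0'(p)|\le\Delta_{h+2r}\le\frac M2,\qquad
\sum_p\kappa(p)\,\big(u_0(p)+u_0'(p)\big)=M .
\]
Hence $\sum_p\kappa(p)\min(u_0,u_0')\ge M/4$. Matching a set of nodes lowers this sum by at most their mass. So the sum is at least $M/8$ as long as $\kappa(U_t)>\frac78M$. During that time, by the Cauchy--Schwarz inequality, mass is matched at rate
\[
2\sum_p\frac{\kappa(p)\,u_t(p)\,u_t'(p)}{s(p)}
\ \ge\ \frac2N\Big(\sum_p\kappa(p)\min(u_t,u_t')\Big)^2
\ \ge\ \frac{M^2}{32N}.
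\]
At most $M$ units of mass can be matched in total. Therefore
\[
\Pr\big[\kappa(U_T)>\tfrac78M\big]\le\frac{32N}{TM}=\frac14 .
\]

\emph{The rim.} Fix $U_t$, the nodes $z,z'$ and the maps $\psi_z,\psi_{z'}$, and put $\phi=\psi_{z'}\psi_z^{-1}$. Let $Y$ be the set of $x\in B_r(z)$ with $x,\phi(x)\in U_t$. It does not depend on $S$. The corresponding patches produce rim in $G$ at rate
\[
\frac1{n_\tau}\sum_{x\in Y}\ \sum_{y\text{ adjacent to }x}\omega_z\{S:x\in S,\ y\notin S\},
\]
and they match mass in $G$ at rate $n_\tau^{-1}\sum_{x\in Y}\kappa(x)\,\omega_z\{S:x\in S\}$. Both rates are the same in $G'$. For each $z$ there are at most $n_\tau$ choices of $z'$. By smoothness, the total rate of rim is thus at most $\eta$ times the rate at which mass is matched, plus $2\beta$. So
\[
\E\,b\le\eta M+2\beta T .
\]

\emph{The closed edges.} We use the fact that matching rates decay in a random greedy process (compare \cite{BFS}). For a node $x$, let $\lambda_t(x)\le1$ be the sum of $R$ over its pairs with unmatched nodes of the other graph. This is the rate at which $x$ is matched, and it does not increase with $t$. The process
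\[
\one[x\in U_t]\,\exp\Big(\int_0^t\lambda_s(x)\,ds\Big)
\]
is a martingale with mean one. By Markov's inequality,
\[
\Pr\big[x\in U_t\text{ and }\lambda_t(x)>2\Lambda/t\big]\le e^{-2\Lambda}\le\delta^2 .
\]

An open edge with unmatched end $x$ is closed at rate $\lambda_t(x)$. By Lemma~\ref{lem:patch}, there are never more than $P+b$ open edges. Treat separately the edges whose unmatched end has $\lambda_t(x)>2\Lambda/t$; their expected number is at most $N\delta^2$. This gives
\[
\E\,q\le(P+\E\,b)\int_0^T\min\Big(1,\frac{2\Lambda}t\Big)\,dt+TN\delta^2
\le C\Lambda^2(P+\E\,b)+128\,\delta N .
\]

Each of the events $\kappa(U_T)>\frac78M$, $b>4\E\,b$ and $q>4\E\,q$ has probability at most $1/4$. Some run avoids all three, and it has the stated properties. \qed

\subsection{Proof of Lemma \ref{lem:wl}}
\label{app:wl}

The patches are built by a partial version of Leighton's construction of common covers \cite{Leighton}.

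\emph{Choice of a radius.} The \emph{$j$-type} of a directed edge $e=(x,y)$ is the pair of subtree patterns of radius $j$ at $x$ and $y$. Let $m_j(e)$ be the number of directed edges of that $j$-type in the two graphs together, and put
\[
\epsilon_j(e)=1-\frac{m_{j+1}(e)}{m_j(e)} .
\]
These ratios do not change when both graphs are replaced by $k$-lifts. In the original graphs $1\le m_{j+1}(e)\le m_j(e)\le N$, so
\[
\sum_j\epsilon_j(e)\le\sum_j\ln\frac{m_j(e)}{m_{j+1}(e)}\le L .
\]
Hence there is $j$ with $h\le j<h+r$ such that
\begin{equation}
\label{eq:choice}
\sum_{x\in U}\epsilon(x)\le\frac{LM}r,\qquad\text{where }\ \epsilon(x)=\sum_{y\text{ adjacent to }x}\epsilon_j(x,y).
\end{equation}
The sum over $U$ is normalized like all other counts. Fix this $j$. A \emph{class} is a set of all nodes with one subtree pattern of radius $j+1$.

\emph{One step.} In this construction we use the actual counts in the current lifts. Let $k'$ be a sufficiently divisible positive integer. Consider nodes $x$ and $x'$ that lie in the first and second graph and in the same class, of size $s$. Create $k'/s$ new nodes \emph{over} the pair $(x,x')$, with their common label. There are bijections from the neighbors of $x$ to those of $x'$ that preserve patterns of radius $j$. Equip each new node with one such bijection $\sigma$, using all of them equally often.

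Let $e=(x,y)$ and $e'=(x',y')$ have the same $(j+1)$-type. The number of nodes over $(x,x')$ with $\sigma(y)=y'$ is $k'/(sd)$, where $d$ counts the neighbors of $x$ whose pattern of radius $j$ is that of $y$. The product $sd$ counts the directed edges whose tail agrees with $x$ at radius $j+1$ and whose head agrees with $y$ at radius $j$. So
\[
m_{j+1}(e)\le sd\le m_j(e).
\]
The same bounds apply to the nodes over $(y,y')$ whose bijection sends $x$ to $x'$. Join these two sets of nodes by a matching of maximum size, once for each unordered pair $\{(x,x'),(y,y')\}$. It misses at most a fraction $\epsilon_j(e)$ of either set.

If $e$ and $e'$ have the same $j$-type but different $(j+1)$-types, we add no edges. In that case $m_{j+1}(e)+m_{j+1}(e')\le m_j(e)$, so $\epsilon_j(e)+\epsilon_j(e')\ge1$. In both cases, among the nodes over $(x,x')$ with $\sigma(y)=y'$, the fraction that lack the corresponding edge is at most $\epsilon_j(e)+\epsilon_j(e')$. Thus a node over $(x,x')$ lacks on average at most $\epsilon(x)+\epsilon(x')$ edges.

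Keep only the edges that have an end over a pair of two unmatched nodes, and call the resulting graph $K$. At most $k'$ nodes of $K$ lie over any node of either current graph, and the edges over any edge form a matching. By adding nodes and completing these matchings, we can extend $K$ to a $k'$-lift of the first graph, and also to a $k'$-lift of the second.

No edge of $K$ lies over a previously kept edge, since both ends of such an edge are matched. We may therefore lift each kept edge and each matched pair by joining copies with the same index. This preserves the existing common subgraph and all normalized counts. Now apply the patch that identifies the two copies of $K$. It matches only nodes of the same class. Its rim is at most twice the sum of $\epsilon$ over the newly matched nodes.

\emph{Repeating the step.} Perform $T=\lceil8/\delta\rceil$ such steps with the same $j$. Every node is matched at most once, so \eqref{eq:choice} gives $b\le2LM/r$. Since $j+1>h$, the matching is $h$-faithful.

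For a given class, let $a_t$ and $a'_t$ be the fractions of the class that consist of unmatched nodes of the first and of the second graph after $t$ steps. The next step matches a fraction $a'_t$ of the copies of each unmatched node of the first graph, and a fraction $a_t$ in the second. Thus
\[
a_{t+1}=a_t(1-a'_t),\qquad a'_{t+1}=a'_t(1-a_t).
\]
The difference $a_t-a'_t$ is constant. The minimum $\mu_t$ of the two satisfies $\mu_{t+1}\le\mu_t(1-\mu_t)$, so $\mu_T\le1/T$. Summing $a_T+a'_T=|a_T-a'_T|+2\mu_T$ over the classes, weighted by their masses, shows that the final unmatched mass is at most
\[
\Delta_{j+1}+\frac{2N}T\le\frac M2+\frac M4 .
\]

Finally, an open edge whose unmatched end lies in this class and in the first graph has a fraction $a'_t$ of its copies closed in the next step. Suppose that $t\ge1$ and $a'_t>2\Lambda/t$. Since $a'_t$ does not increase, $a_t\le(1-a'_t)^t\le e^{-2\Lambda}\le\delta^2$. The same holds with the graphs exchanged. Hence the unmatched nodes whose matching fraction exceeds $2\Lambda/t$ have total mass at most $2N\delta^2$. By Lemma~\ref{lem:patch} there are never more than $P+b$ open edges, so
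\[
q\le(P+b)\Big(1+\sum_{t=1}^{T-1}\frac{2\Lambda}t\Big)+2TN\delta^2
\le C\Lambda^2(P+LM/r)+C\delta N . \qed
\]

\end{document}
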